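# Iterated sequential collaboration in lot-sizing for industrial symbiosis: exponentially many rounds and a PSPACE-complete choice of leader

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two production units (PUs) that exchange a by-product can plan in sequence: a leader announces its plan, and the other PU replies. We ask how far this policy can be improved by exchanging best replies until neither PU wishes to change. We use the model and cost assumptions of Suzanne et al. (2020), with stationary costs and a positive unit saving for each PU. The iterated policy terminates, leaves no PU worse off than without symbiosis, and costs at most twice the centralized optimum. We prove two lower bounds. First, the policy can take $2^{\Omega(T)}$ rounds on $T$ periods, with fixed cost parameters. Second, selecting the better leader is PSPACE-complete. For every fixed $\varepsilon>0$, it remains hard when one leader ends within a factor $1+\varepsilon$ of the optimum and the other ends at least a factor $2-\varepsilon$ above it. Both bounds hold for every storage capacity and use demands with polynomially many bits. In contrast, when the unit saving is split equally, some stable pair of plans is always within a factor $4/3$ of the optimum. This factor is tight for an unstorable by-product.

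*Keywords:* Production planning, Lot-sizing, Industrial symbiosis, Decentralized collaboration, Computational complexity

## 1. Introduction

In an industrial symbiosis, the residue of one production process serves as raw material for another. The benefit depends on timing, since a by-product that cannot be used or stored must be disposed of. The partners therefore need to align their production plans, often without disclosing their costs.

Suzanne et al. (2020) model this situation as a two-level lot-sizing problem, called ULS-IS, and prove it NP-hard. They also compare centralized planning with two *sequential policies*, in which one production unit (PU) plans first and the other adapts. Their experiments, run with stationary costs, lead to three observations: **(i)** the gains of the sequential policies are about one percentage point below the centralized gains, **(ii)** the choice of the leader matters, and the PU with the larger demand tends to be the better one, and **(iii)** the centralized plan can leave one PU worse off than without symbiosis.

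The natural way to close the remaining gap is to let the leader reply in turn, and so on. Only plans are exchanged, and no side payment is needed. For stationary costs, this paper establishes the limits of that idea by:

- **Bounding the number of rounds.** The iteration always stops, but it can take $2^{\Omega(T)}$ rounds even when each reply is a simple shortest path computation (Theorem 1).
- **Settling the complexity of choosing the leader.** Either leader ends within a factor 2 of the centralized optimum. Selecting a leader within any smaller constant factor of the better one is PSPACE-hard (Theorem 2).
- **Pricing the absence of side payments.** If $\sigma$ is the smaller share of the unit saving, some stable pair of plans harms neither PU and is within a factor $2/(1+\sigma)$ of the optimum. This is tight for an unstorable by-product (Proposition 2).

The lower bounds rest on one mechanism. A PU with steady demand has many nearly optimal plans, which differ in the phase of their production cycle. We use this phase as memory, and the periods in which both PUs produce as a communication channel. The two planners then simulate a Turing machine, although no cost varies over time.

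Section 2 reviews related work. Section 3 defines the policy and states the results. Section 4 simulates a machine by an abstract game, which Section 5 embeds in ULS-IS. Section 6 proves the factor-2 gap and treats storable by-products. Sections 7 and 8 discuss implications and perspectives.

## 2. Literature review

### 2.1. Decentralized lot-sizing

Collaboration policies for ULS-IS are studied further by Suzanne et al. (2024), and Daquin et al. (2019) consider side payments. For classical supply chains, Dudek and Stadtler (2005) and Albrecht and Stadtler (2008) develop schemes that exchange plans repeatedly. Lamas and Chevalier (2013) study fair pooling of operations without transfer payments. Carvalho et al. (2018) analyze lot-sizing firms that compete in a market as a potential game.

Our upper bounds apply standard tools: the weighted potentials of Monderer and Shapley (1996) and the potential method of Anshelevich et al. (2008). To the best of our knowledge, no superpolynomial lower bound or PSPACE-hardness result was known for the exchange of best replies in ULS-IS.

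### 2.2. Long improvement sequences

Predicting the outcome of local search is PSPACE-complete for several classical problems (Schäffer and Yannakakis, 1991). Exponentially long ascents exist for valued constraints on paths (Kaznatcheev et al., 2020; Kaznatcheev and van Marle, 2024). At pathwidth three, all ascents from a given start can be exponential (Kaznatcheev and Volgering, 2026). These constructions choose their constraints freely. In our setting there are only two players, each re-optimizes its whole horizon, and only the demands vary over time.

Section 4 combines two known ideas. The encoding of a machine by overlapping pairs and rule symbols is due to Wrochna (2018). Driving a simulation by the energy of a binary counter follows Orponen (1996). The main new ingredients are the lot-sizing constructions of Sections 5 and 6.

## 3. Problem statement

### 3.1. Model

PU $k\in\{1,2\}$ meets demands $d^k_t$, $t=1,\dots,T$, of total $D_k$, without backlogging or initial stock. It pays a unit production cost $p^k$, a setup cost $f^k$ and a unit holding cost $h^k$. Each unit made by PU1 yields one unit of by-product, and each unit made by PU2 consumes one unit of raw material. PU1 can store up to $B$ units of by-product at unit cost $\hat h$ per period. Disposal costs PU1 $g$ per unit, and external raw material costs PU2 $q$ per unit. An exchanged unit costs them $b^1$ and $b^2$ instead. All costs are nonnegative and stationary.

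Let $s_1=g-b^1$ and $s_2=q-b^2$ be the unit savings, and let $r=s_1+s_2$. We assume:

- **(H.1)** $s_1>0$ and $s_2>0$.
- **(H.2)** $p^1+g\ge r$ and $p^2+q\ge r$.
- **(H.3)** $\hat h\le s_1$, and the by-product stock is empty at both ends of the horizon.

These are Assumptions (A.1)–(A.6) of Suzanne et al. (2020), with the savings taken strictly positive. By (H.2), surplus production is never useful, so we exclude it.

A *plan* of PU $k$ is a production vector $X^k$ that meets its demand. A plan of PU1 also specifies by-product stocks $J_t\in[0,B]$, and hence released quantities $V_t=X^1_t+J_{t-1}-J_t\ge0$. Let $H_k$ be the setup and holding cost of the plan, including by-product storage. The exchanged quantity is $M=\sum_t\min\{V_t,X^2_t\}$, and the costs of the PUs are

$$C_1=(p^1+g)D_1+H_1-s_1M,\qquad C_2=(p^2+q)D_2+H_2-s_2M.\tag{1}$$

The centralized optimum OPT is the minimum of $C_1+C_2$. The *nominal cost* of a PU is its minimum cost without exchange. A pair of plans is *individually rational* if neither PU exceeds its nominal cost. It is *stable* if each plan is a *best reply* to the other, that is, minimizes its owner's cost.

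### 3.2. The iterated sequential policy

- **Round 0.** The leader announces a plan that minimizes its $H_k$.
- **Round 1.** The other PU announces a best reply.
- **Later rounds.** The PUs alternate. A PU switches to a best reply if this strictly lowers its cost. Otherwise the policy stops.

Rounds 0 and 1 form the policies `PU1_First` and `PU2_First` of Suzanne et al. (2020), with the follower's problem solved exactly. For fixed setups, a best reply is a minimum cost flow. We may therefore require all announced quantities to be multiples of $1/L$, where $L$ is a common denominator of the demands and $B$. Remaining ties are broken arbitrarily.

**Proposition 1.** *The policy stops at a stable pair. From round 1 on, every pair is individually rational and has total cost at most $2\,\mathrm{OPT}$.*

*Proof.* Let $E_k=H_k-\min H_k\ge0$. The gain of PU $k$ over its nominal cost is $s_kM-E_k$. Define

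$$\Phi=E_1/s_1+E_2/s_2-M.$$

When PU $k$ alone changes its plan, $C_k$ changes by $s_k$ times the change in $\Phi$. So $\Phi$ strictly decreases from round 2 on. Since there are finitely many admissible plans, the policy stops, and the last pair is stable.

In round 1 the follower could have chosen $E_k=0$. Hence $\Phi\le0$ from then on, which gives $E_k\le s_kM$ for both PUs.

For a centralized optimum, put $G=rM$ and $E=E_1+E_2$. By (H.2) and $M\le\min\{D_1,D_2\}$,

$$\mathrm{OPT}\ge r(D_1+D_2-M)+E\ge G+E.\tag{2}$$

The total nominal cost is $\mathrm{OPT}+G-E\le2\,\mathrm{OPT}$. □

**Proposition 2.** *Let $\sigma=\min\{s_1,s_2\}/r$. Some stable and individually rational pair costs at most $\frac{2}{1+\sigma}\mathrm{OPT}$. For $B=0$ and every $\sigma\in(0,1/2]$, this factor cannot be lowered, even if only one of the two properties is required.*

*Proof.* A minimizer of $\Phi$ is stable. It is individually rational because $\min\Phi\le0$. Its total gain is $rM-E_1-E_2\ge-r\min\Phi$. Evaluating $\Phi$ at the centralized optimum shows that this gain is at least $\max\{0,G-E/\sigma\}$. Its cost therefore exceeds OPT by at most

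$$\min\Big\{G-E,\ \frac{1-\sigma}{\sigma}E\Big\}\le\frac{1-\sigma}{1+\sigma}(G-E)+\frac{2\sigma}{1+\sigma}\cdot\frac{1-\sigma}{\sigma}E=\frac{1-\sigma}{1+\sigma}(G+E).$$

The bound follows from (2).

For tightness, assume $s_2\le s_1$, the other case being symmetric. Take $d^1=(1,0)$, $d^2=(0,1)$, $f^k=b^k=0$, $p^1=q=s_2$, $p^2=g=s_1$ and $h^2=s_2+\delta$ with $\delta>0$. PU2 loses by producing early, so either property forces $M=0$ and a total cost of at least $2r$. Producing everything in period 1 costs $r+s_2+\delta$. Let $\delta\to0$. □

### 3.3. Main results

All instances in the two theorems have stationary costs and satisfy (H.1)–(H.3). The lower bounds hold for every capacity $B$ and every way of breaking ties.

**Theorem 1.** *There is a fixed set of costs with $h^k>s_k$ such that, for infinitely many $T$, some rational demands of $O(T)$ bits each make the policy take $2^{\Omega(T)}$ rounds under both leaders. Conversely, if $B=0$ and $h^k>s_k$ for both PUs, the policy takes $2^{O(T)}$ rounds.*

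**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. From a quantified Boolean formula $F$, one can build in polynomial time an instance with $s_1=s_2$ such that:*

1. *If $F$ is true, the final total cost is at most $(1+\varepsilon)\mathrm{OPT}$ when PU1 leads, and at least $(2-\varepsilon)\mathrm{OPT}$ when PU2 leads. If $F$ is false, the roles are exchanged.*
2. *Under both leaders, the policy runs for $2^{\Omega(T^{1/5})}$ rounds during which the total cost stays at least $(2-\varepsilon)\mathrm{OPT}$.*

*In particular, with lexicographic tie-breaking, deciding whether PU1 is the cheaper leader is PSPACE-complete.*

We take $B=0$ until Section 6.3.

## 4. Simulating a machine by a chain of labels

A *chain* has cells $1,\dots,n$, with $n$ even. PU1 owns the odd cells and PU2 the even cells. Cell $i$ has a label set $S_i\subseteq\{0,\dots,K-1\}$ and a *preferred* label. Adjacent cells have nonnegative integer rewards $R_i(a,b)$, for $a\in S_i$ and $b\in S_{i+1}$. Given the labels of its neighbors, the *value* of label $a$ for cell $i$ is

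$$R_{i-1}(a_{i-1},a)+R_i(a,a_{i+1}),$$

where missing terms are omitted.

In round 0 of a *run*, the leader's cells take their preferred labels. The two sides then alternate, and each cell of the moving side takes a label of maximum value. The run stops when a round after round 1 changes nothing. The chain is *strict* if all maximizers are unique in both runs.

**Lemma 1.** *There is a constant $K$ such that, from a quantified Boolean formula $F$, one can build in polynomial time a strict chain with $n=\Theta(|F|)$, rewards of $O(n)$ bits, $S_1=S_2=\{0\}$ and $S_n=\{0,1\}$, with the following properties:*

1. *Both runs last at least $2^{n-5}$ rounds, during which cell $n$ has label 1.*
2. *If PU1 leads, cell $n$ eventually takes label 0 if and only if $F$ is true. If PU2 leads, it does so if and only if $F$ is false.*

The rest of this section proves Lemma 1.

### 4.1. A process whose every step gains energy

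Deciding $F$ is PSPACE-complete (Stockmeyer and Meyer, 1973) and can be done in linear space. Fix a deterministic one-tape Turing machine $\mathcal M$ that reads $F$ and a bit $\gamma$. It accepts if and only if $F$ is true and $\gamma=0$, or $F$ is false and $\gamma=1$. Its head moves at every step. Choose an odd $m=\Theta(|F|)$, $m\ge3$, such that $\mathcal M$ stays within $m$ squares and halts in fewer than $2^m$ steps.

Consider registers $0,\dots,m+1$. Each of the registers $1,\dots,m$ holds one tape square, the state of $\mathcal M$ if that square is scanned, and one bit of a counter that starts at zero. A *token* starts in register 0 and shuttles between registers 0 and $m$:

- It leaves register 0 with carry $c=1$. When it enters a register with bit $\beta$ on the way out, the bit becomes $\beta\oplus c$ and the carry becomes $\beta c$.
- Whenever it leaves the scanned square in the direction in which $\mathcal M$ is about to move, it performs that step of $\mathcal M$. It raises a flag when it enters a register holding the accepting state.
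- If it reaches register $m$ with $c=0$, it travels back to register 0. If $c=1$, the process ends. In that case, if the flag is raised, the token first moves to register $m+1$ and takes a unique final state.

Each outward trip increments the counter, so the process ends on trip $2^m$. Each round trip performs at least one step of $\mathcal M$ until $\mathcal M$ halts. Hence the token reaches register $m+1$ if and only if $\mathcal M$ accepts.

Each step of the process applies a *rule* $(u,v)\to(u',v')$ to two adjacent registers and moves the token from one to the other. A *source* $(u,v)$ has at most one rule. The number of possible contents of a register is constant.

The *energy* $\varphi_j(u)$ of content $u$ in register $j$ is the sum of the applicable terms below.

| Content of register $j$ | Energy |
|---|---|
| Counter bit 1 | $m2^j$ |
| Outgoing token with carry $c$ (including any token in register 0, with $c=1$) | $j+cm2^{j+1}$ |
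| Returning token | $2m-j$ |
| Token in register $m+1$ | $m+1+m2^{m+1}$ |

Every rule raises the total energy of its two registers by exactly 1. For outward moves, this follows from $\beta+c=(\beta\oplus c)+2\beta c$. The other moves are immediate from the table.

### 4.2. Cells and rewards

Create one cell for each pair of adjacent registers. Add one cell at each end, which sees only register 0 or only register $m+1$. Each register is then seen by two adjacent cells, one on each side of the game. Prepend two cells with a single label and zero rewards, so that $n=m+5$.

A label is either *plain*, listing contents for the registers that the cell sees, or one of the rules on these registers. For cell $n$, label 1 means that register $m+1$ is empty, and label 0 means that it holds the token. The preferred labels are plain. They describe the initial configuration with $\gamma=0$ on odd cells and with $\gamma=1$ on even cells.

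Let $N=10\max\varphi+4$. Put $\psi_j(u)=5\varphi_j(u)-N$ if $u$ contains the token, and $\psi_j(u)=5\varphi_j(u)$ otherwise. The two cells that share register $j$ receive the following reward.

| Labels of the two cells | Reward |
|---|---|
| Both plain, both showing $u$ | $\psi_j(u)$ |
| A rule changing $u$ to $u'$, and a plain label showing $u$ | $\psi_j(u)+1$ |
| A rule changing $u$ to $u'$, and a plain label showing $u'$ | $\psi_j(u)+2$ |
| Any other combination (*incompatible*) | $-3N$ |

Adding $3N$ to all these rewards makes them nonnegative without changing any maximizer, so we argue with the table as written. For an interior cell, a label compatible with both neighbors has value at least $-2N$, and any other label has value at most $-5N/2$. An end cell also prefers a compatible label. Such a label exists in both cases below.

*Case 1: the neighbors are plain and show $(u,v)$, with at most one token.* Write $w$ for the value of the plain label $(u,v)$. The other compatible labels are rules of three kinds.

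- A rule with source $(u,v)$ has value $w+2$.
- A rule with target $(u,v)$ has value $w-5+4<w$.
- A rule may match its source on one register and its target on the other. Then $(u,v)$ contains zero or two tokens, hence zero, and $w\ge0$. The source of the rule contains a token, so its value is at most $10\max\varphi-N+3<0$.

The cell therefore takes the applicable rule if there is one, and the plain label otherwise. An end cell copies the content that its neighbor shows.

*Case 2: one neighbor holds a rule changing the shared register from $u$ to $u'$, and the other neighbor, if any, is plain.* Only two labels are compatible. Both are plain, and the one showing $u'$ is better by 1.

Suppose that one side describes a configuration with plain labels. By Case 1, the other side describes the same configuration, except that it marks the applicable rule if this rule belongs to one of its cells. If a side marks a rule, then by both cases the other side describes the next configuration with plain labels.

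Each step of the process thus takes two or three rounds, and all maximizers are unique. Until the process ends, each side's labels differ from its previous ones, so the run does not stop early. The process has at least $2^m=2^{n-5}$ steps, and only its last step can affect register $m+1$. The leader's preferred labels determine $\gamma$. This proves Lemma 1. □

## 5. Embedding a chain in a lot-sizing instance

Take a strict chain with $S_1=S_2=\{0\}$. In Sections 5.2–5.4 we also assume $S_n=\{0\}$. Section 6 treats $S_n=\{0,1\}$.

### 5.1. Positions and tracks

Let $\tau=12K$ and $P_i=(10K\tau+4K)\,i$. Each PU $k$ receives a set $A_k$ of integer *positions*. For $i=1,\dots,n-1$, *stage* $i$ consists of *steps* $\nu=0,\dots,10K-1$. The positions of step $\nu$ are $P_i+\nu\tau+o$, with the following offsets $o$.

| Step | Owner of cell $i$ | Owner of cell $i+1$ |
|---|---|---|
| $0\le\nu\le6K$ | $\nu+2a$, for $a\in S_i$ | $4K+2b$, for $b\in S_{i+1}$ |
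| $6K<\nu<10K$ | all integers in $[6K,10K]$ | $4K+2b$, for $b\in S_{i+1}$ |

Stage $n$ has only step 0, the *final step*, defined in the same way with $S_{n+1}=\{0\}$. Step 0 of stage $i+1$ can also be read as step $10K$ of stage $i$, with all offsets raised by $4K$.

The *track* of label $a$ of cell $i$ consists of the positions indexed by this label in stage $i-1$ and in steps $0,\dots,6K$ of stage $i$. The tracks of a cell form its *zone*. In stage $i$, the tracks of cell $i$ drift past those of cell $i+1$.

A *walk* of PU $k$ is an increasing sequence $z_0<\dots<z_e$ in $A_k$. It starts at $\min A_k$ and ends at its first position in the final step. Its *lots* are the intervals $[z_j,z_{j+1})$, of lengths $\ell_j=z_{j+1}-z_j$. A lot is *regular* if $\ell_j\in\{\tau,\tau+1\}$, and a walk is regular if all its lots are. We use three facts.

**(G.1)** *A regular lot advances by one step. If it starts on a track, before the last position of that track, it ends on the same track.*

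Indeed, offsets lie in $[0,10K]$, and $10K<\tau<\tau+1<2\tau-10K$. Along a track, consecutive positions differ by $\tau$ or $\tau+1$. Changing tracks alters this difference by at least 2.

A regular walk therefore selects one label for each cell of its owner.

**(G.2)** *Every choice of labels is realized by a regular walk.*

To connect label $a$ of cell $i$ with label $b$ of cell $i+2$, the offset must rise from $6K+2a$ to $8K+2b$. This rise lies in $[2,4K-2]$. There are $4K$ steps available, each allowing a rise of 0 or 1.

**(G.3)** *For each $i<n$, track $a$ of cell $i$ and track $b$ of cell $i+1$ share exactly one position. These* meeting positions *are distinct and make up $A_1\cap A_2$.*

Equal offsets require $\nu+2a=4K+2b$. Thus $\nu$ is even and lies in $[2K+2,6K-2]$. After step $6K$ the two sets of offsets are disjoint, and they are also disjoint in the final step.

### 5.2. Costs and demands

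The construction has integer parameters $\Lambda\ge1$, $\mu\ge2$ and $\kappa_1,\kappa_2\ge\mu\tau^2$. Put $\mu_1=1$ and $\mu_2=\mu$. The costs are

$$p^k=g=q=1,\qquad b^k=0,\qquad f^k=\kappa_k\tau(\tau+1),\qquad h^k=\frac{2\kappa_k}{\Lambda\mu_k}.\tag{3}$$

Then $s_1=s_2=1$, (H.1) and (H.2) hold, and $h^k\Lambda\ge2\tau^2$.

Position $z$ corresponds to period $\Lambda z$, and $T=\Lambda P_n$. If $z\in A_k$ has a successor $z^+$ in $A_k$, set

$$d^k_{\Lambda z}=\mu_k\big(z^+-z+\eta_k(z^+)-\eta_k(z)\big).\tag{4}$$

All other demands are zero. Positions without a successor carry no demand and may lie beyond the horizon.

The perturbations $\eta_k$ encode the chain. Let $R\ge1$ bound the rewards, and put $\theta=1/(8RP_{n+1})$.

- Let $z$ be the meeting position of labels $(a,b)$ in stage $i$, and let $z'$ be the next position on PU1's track through $z$. Set $\eta_1(z)=-\theta R_i(a,b)$ and $\eta_1(z')=\theta R_i(a,b)$.
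- For each cell $i\ge2$, with owner $k$, set $\eta_k=-\theta/(2\kappa_k\tau)$ at step 1 of stage $i-1$ on the preferred track.
- Set $\eta_k=0$ elsewhere.

By (G.3), these assignments concern distinct positions. Since $|\eta_k|\le1/(8P_{n+1})$, the demands in (4) are positive. The *plan of a walk* produces, in period $\Lambda z_j$, the demand of the positions in $[z_j,z_{j+1})$.

### 5.3. Best replies

**Lemma 2.** *Every round-0 plan, and every best reply to the plan of a walk, is the plan of a walk. The plan of a walk satisfies*

$$H_k=\mathrm{const}+\kappa_k\sum_j\Big[(\ell_j-\tau)(\ell_j-\tau-1)+2\ell_j\,\eta_k(z_{j+1})\Big].\tag{5}$$

*Proof.* Postponing $\delta$ units from period $t$ to a later period $t'$ saves $h^k(t'-t)\delta$. It reduces $M$ by at most $\delta$, and not at all if the other PU is idle in $t$. An optimal plan therefore has three properties.

- **(P.1)** Production occurs only at multiples of $\Lambda$. Otherwise, postpone the whole lot to the next multiple.
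- **(P.2)** Each lot is exhausted before the next one is produced. Otherwise, postpone part of it to the next lot, which is profitable because $h^k\Lambda>2$.
- **(P.3)** Production occurs only in periods of positive demand. Otherwise, postpone the whole lot by $\Lambda$.

None of these moves adds a setup. Together, the three properties describe the plan of a walk.

The holding cost equals $h^k\sum_t t\,(d^k_t-X^k_t)$. Up to a constant, this is

$$-2\kappa_k\sum_j z_j\big(\ell_j+\eta_k(z_{j+1})-\eta_k(z_j)\big).$$

We have $2\sum_jz_j\ell_j=z_e^2-z_0^2-\sum_j\ell_j^2$, and $\eta_k$ vanishes at $z_0$ and $z_e$. Summation by parts turns the holding cost into a constant plus $\kappa_k\sum_j(\ell_j^2+2\ell_j\eta_k(z_{j+1}))$. Add $f^k$ for each lot and subtract the constant $\kappa_k(2\tau+1)\sum_j\ell_j$ to obtain (5). □

**Lemma 3.** *In every round, the policy announces the plan of a regular walk whose labels are those of the run with the same leader. The policy and the run stop together.*

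*Proof.* We use induction on the round. The other PU's plan is thus regular, or absent in round 0.

*An optimal walk is regular.* Consider a walk with $y\ge1$ irregular lots. Call a zone of its owner *clean* if no irregular lot starts in it. At most $y$ zones are not clean. By (G.1), the positions of the walk in a clean zone lie on one track. By (G.2), some regular walk uses all these tracks. We compare the two walks.

Each irregular lot contributes at least 2 to the first term in (5). The $\eta$-terms of any walk sum to at most $1/4$ in absolute value. The regular walk therefore lowers $H_k$ by at least $\kappa_k(2y-1/2)\ge3\kappa_ky/2$.

In clean zones, the regular walk keeps every lot produced at a meeting position, so no exchange is lost there. In any other zone, the other PU visits at most $2K$ meeting positions, each with a production of at most $\mu(\tau+2)$. Hence $M$ falls by at most

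$$2K\mu(\tau+2)\,y\le\mu\tau^2y/2\le\kappa_ky/2.$$

The regular walk is strictly cheaper.

*The labels follow the run.* On a regular walk, the first term in (5) vanishes. The perturbations at a meeting position $z$ and at $z'$ cancel, because the lots ending at $z$ and at $z'$ have the same length. Each preferred label contributes $-\theta$ to $H_k$.

Two regular walks with labels $(a_i)$ meet once in each stage $i<n$. PU1 produces there $\ell+2\theta R_i(a_i,a_{i+1})$, where $\ell=\tau+1$ for odd $i$ and $\ell=\tau$ for even $i$. This is less than $\tau+2$, while PU2 produces at least $2(\tau-1)$. Consequently,

$$C_k=\mathrm{const}-\theta\sum_{\text{cells of PU }k}\big(2\cdot\text{value of the label}+\mathbf 1[\text{the label is preferred}]\big).$$

Values are integers and the chain is strict. Thus the best replies are exactly the regular walks whose labels maximize the values. The current plan can be strictly improved if and only if the run changes a label. In round 0 only the indicator terms are present, and they select the preferred labels. □

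### 5.4. Proof of Theorem 1 for $B=0$

Take a chain from Lemma 1 and append two cells with a single label and zero rewards. Choose $\Lambda=1$, $\mu=2$ and $\kappa_1=\kappa_2=2\tau^2$. The costs (3) are then absolute constants, $T=\Theta(n)$, and the demands have $O(T)$ bits. Lemmas 1 and 3 give $2^{\Omega(T)}$ rounds.

Conversely, suppose that $h^k>s_k$. The argument for (P.2) applies to every announced plan, so a plan is determined by its setup periods. There are at most $4^T$ such pairs of plans, and none recurs because $\Phi$ decreases. □

**Remark 1.** When $B=0$ and $h^k>s_k$, property (P.2) also shows that a best reply can be computed by the shortest path recursion of Wagner and Whitin (1958). The difficulty lies entirely in the number of rounds.

## 6. Amplifying the outcome to a factor of two

### 6.1. A closing window

Now take the chain of Lemma 1 itself, with $S_n=\{0,1\}$. PU2 has two final positions: $P_n$ for label 0 and $P_n+2$ for label 1. By (4), it has demand $2\mu$ in period $t^*=\Lambda P_n$. All demands of PU1 defined so far occur before $t^*$.

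For an integer $\Delta\ge\tau$, choose

$$\mu=\tau\Delta(\Delta+1),\quad\Lambda=\Delta^4,\quad x=\Lambda\tau(2\tau-1),\quad Q=(\Delta+1)x,\quad\kappa_1=\mu\tau^2,\quad\kappa_2=x.$$

Note that $\kappa_2\ge\mu\tau^2$. Extend the horizon to $T=t^*+\Delta$, and call periods $t^*,\dots,T$ the *window*. Give PU1 demand $x$ in every period of the window, and give PU2 demand $Q$ in period $T$. Substitution in (3) yields

$$h^1x>f^1,\qquad h^2\Delta Q=f^2-\kappa_2(\tau-1)(\tau-2),\qquad h^2\Lambda Q>2f^2.\tag{6}$$

A plan of PU1 is *standard* if it follows a walk and then produces $x$ in every period of the window. A plan of PU2 is standard if it has one of two forms:

- **Early:** it follows a walk ending at $P_n$, and produces $2\mu+Q$ in period $t^*$.
- **Late:** it follows a walk ending at $P_n+2$, and produces $Q$ in period $T$.

**Lemma 4.** *The following plans are standard: all round-0 plans, all best replies of PU2 to a standard plan, and all best replies of PU1 to a late plan. Formula (5) holds for standard plans, with one constant per PU. For any two standard plans, the window contributes exactly $x$ to $M$.*

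*Proof.* Properties (P.1)–(P.3) still hold for lots produced before $t^*$, since $t^*$ is a multiple of $\Lambda$.

*PU1.* A late plan is idle in the window before period $T$, so (P.2) also holds inside the window. Suppose that PU1 is idle in some period of the window. Postpone $x$ units to this period from the preceding lot. If that lot lies in the window, this saves at least $h^1x$. Otherwise it saves at least $(h^1\Lambda-2)x\ge h^1x$, after accounting for lost exchange. By (6), the saving exceeds the new setup cost. Hence the plan is standard.

*PU2.* It must produce in the window. Otherwise, postponing $Q$ units to period $T$ would save at least $(h^2\Lambda-2)Q\ge h^2\Lambda Q/2>f^2$.

It produces there only once. Merging a later lot of the window into the first one costs at most $h^2\Delta Q$ in holding and loses at most $x$ units of exchange. By (6) and $\kappa_2=x$, we have $h^2\Delta Q+2x<f^2$, so the merge is profitable.

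If the single lot is produced in period $t^*$, the plan is early. Otherwise its size is $Q$. Every period of the window offers the same exchange, so this lot is produced in period $T$ and the plan is late.

*Costs.* The window adds a constant to the cost of PU1. For a late plan, it adds $f^2$ to (5). An early plan extends its walk by the lot $[P_n,P_n+2)$, which contributes $\kappa_2(\tau-1)(\tau-2)$ to (5). It also pays $h^2\Delta Q$ to hold $Q$. By (6), these two amounts again sum to $f^2$.

Finally, PU2 has exactly one lot in the window, of size at least $x$, and PU1 produces $x$ in that period. □

The proof of Lemma 3 uses only the form of the best replies, formula (5), and the exchange at meeting positions. It therefore applies up to and including the first round in which cell $n$ takes label 0. In that round PU2 switches from a late plan to an early one.

### 6.2. Proof of Theorem 2 for $B=0$

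Recall that $K$ and $\tau$ are constants. We have $Q=\Theta(\Delta^5)$. Put $\rho=n\Delta^4$. By (1) and (3), the total cost is

$$C=2(D_1+D_2-M)+H_1+H_2.\tag{7}$$

The total demands satisfy $Q\le D_k\le Q+O(n\mu)=Q+O(\rho)$. A regular walk has $O(n)$ lots, each costing $O(\kappa_k)$. Hence every standard plan with a regular walk has $H_k=O(\rho)$.

*The optimum.* Since $M\le D_1$, (7) gives $\mathrm{OPT}\ge2Q$. Let the *merged plan* of PU1 follow a regular walk and then produce all of $Q$ in period $t^*$. Its holding cost in the window is at most $h^1\Delta Q=O(\Delta^4)$. Together with a regular early plan of PU2, it gives $M\ge Q$ and $H_1+H_2=O(\rho)$. Thus

$$2Q\le\mathrm{OPT}\le2Q+O(\rho).$$

*While cell $n$ has label 1.* The window contributes $x$ to $M$, so $M\le D_1-Q+x$. By (7), $C\ge4Q-2x=4Q-O(\rho)$.

*Once cell $n$ has taken label 0.* PU2 has announced a regular early plan, and PU1 can reply with the merged plan. After PU1's next turn, therefore,

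$$H_1+H_2-M\le O(\rho)-Q.$$

The left side equals $\Phi$ plus a constant, so it never increases again. From then on,

$$C\le2(D_1+D_2)+2(H_1+H_2-M)\le2Q+O(\rho).$$

We have $\rho/Q=O(n/\Delta)$. Choose $\Delta=\lceil cn/\varepsilon\rceil$ for a sufficiently large absolute constant $c$. The cost is then at least $(2-\varepsilon)\mathrm{OPT}$ in the first situation, and at most $(1+\varepsilon)\mathrm{OPT}$ in the second. For fixed $\varepsilon$, we have $T=\Theta(n^5)$, and all numbers have polynomially many bits. Both statements of the theorem now follow from Lemma 1.

For membership in PSPACE, a lexicographically first best reply can be found by enumerating plans in polynomial space. Only the current pair must be stored, so both final costs can be computed and compared. □

### 6.3. Storable by-products

Take any of the lower-bound instances above. Move the demands of each period $t$ to period $2t$, halve $h^1$ and $h^2$, and set $\hat h=1$. Then (H.3) holds. Call a plan *even* if it produces only in even periods and stores no by-product. Even plans have the same costs as the corresponding original plans.

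**Lemma 5.** *For every $B$, all round-0 plans and all best replies to even plans are even.*

*Proof.* Without storage, a lot produced in an odd period can be postponed by one period at a strict profit. This settles the claim for PU2, and for PU1 when $B=0$.

Consider an optimal plan of PU1 with stocks $J_t$. Keep its production and release all by-product immediately. This saves $\sum_tJ_t$. Since PU2 produces only in even periods, it reduces $M$ by at most $\sum_{t\text{ odd}}J_t$. The net saving is thus at least $\sum_{t\text{ even}}J_t$, and optimality forces $J_t=0$ for even $t$.

The modified plan is also optimal and uses no storage, so production occurs only in even periods. Then $J_t\le J_{t-1}=0$ for odd $t$ as well. □

The policy therefore behaves as it does for $B=0$. The bounds on OPT in Section 6.2 remain valid for every $B$. This completes the proofs of Theorems 1 and 2.

**Remark 2.** For $B=0$, the lower bounds also hold if each PU replies by minimizing the *total* cost. The weight of $M$ in a reply then becomes 2 instead of 1, and the inequalities in Lemmas 2–4 allow for this factor. In Section 6.2, the total cost itself takes the role of $\Phi$. The obstacle is therefore one-sided re-planning, whether or not the PUs act selfishly.

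## 7. Managerial implications

Under stationary costs and (H.1)–(H.3), the results qualify the three observations recalled in the introduction.

*Further rounds.* Iterating is safe, because both PUs stay at or below their nominal costs. However, it does not improve the worst-case factor 2. A long stretch without visible progress also proves little. In Theorem 2, the cost can stay near $2\,\mathrm{OPT}$ for exponentially many rounds and then fall almost to OPT.

*Choice of the leader.* A rule based on demand sizes can work well on typical instances. For the iterated policy, no polynomial-time rule is always within a constant factor below 2 of the better leader, unless P = PSPACE. This holds even with full knowledge of both PUs' data.

*Side payments.* Doing without them costs at most a factor $2/(1+\sigma)$, provided that a coordinator selects the pair of plans. This guarantee is best, at $4/3$, when the unit saving is split equally.

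The lower bounds are worst-case statements and need long numbers. With integer data, $s_1s_2\Phi$ is an integer and $-\min\{D_1,D_2\}\le\Phi\le0$. The policy then changes plans at most $s_1s_2\min\{D_1,D_2\}$ times after round 1. Our results are thus consistent with the good average performance reported by Suzanne et al. (2020).

## 8. Conclusion and perspectives

We have determined how far the sequential policies for ULS-IS can be improved by iterating best replies under stationary costs. The iteration converges and harms neither PU, but it can take exponentially many rounds. Its worst-case ratio remains 2, and choosing the better leader is PSPACE-complete across this whole gap.

Two questions remain open. The first is the expected number of rounds when demands are randomly perturbed. The second is whether a scheme that exchanges only plans, with several proposals per round, can approach the factor $2/(1+\sigma)$ in polynomially many rounds.
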